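# Large-Sample Majorization of Locally Non-Parallel Pairs of Product States over Classical Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several parties hold one of two product states. Without being told which, they must convert many copies exactly into copies of the corresponding member of another pair of product states. We determine the optimal rate for every network of classical communication with free shared randomness. We assume that the systems are finite dimensional, that no local pair is orthogonal, and that the supports of each party's two input states intersect trivially. Under LOCC, the rate is governed by sums of $\alpha$-$z$ relative entropies in which all parties use the same $\alpha<1$ but each uses its own $z$. On a general network, $\alpha$ becomes a posterior probability that is refined in the direction of communication. Separable operations force a common $z$ and attain the rate of unrestricted channels. So does LOCC assisted by a single copy of any entangled pure state on each edge of a connected graph.

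## 1. Introduction

A pair of states $(\rho,\sigma)$ *majorizes* $(\rho',\sigma')$ if one channel $\Lambda$ satisfies $\Lambda(\rho)=\rho'$ and $\Lambda(\sigma)=\sigma'$. Verhagen, Tomamichel and Haapasalo [17] studied this order in large samples on the class $\mathcal F$ of non-orthogonal pairs of classical-quantum states with pure components, which includes non-orthogonal pairs of flat states. They found that it is governed by the $\alpha$-$z$ relative entropies [1, 9]

$$D_{\alpha,z}(\rho\|\sigma)=\frac{\log\Phi_{\alpha,z}(\rho,\sigma)}{\alpha-1},\qquad \Phi_{\alpha,z}(\rho,\sigma)=\operatorname{tr}\Big[\big(\sigma^{\frac{1-\alpha}{2z}}\rho^{\frac\alpha z}\sigma^{\frac{1-\alpha}{2z}}\big)^z\Big],$$

with $\alpha\in(0,1)$ and $z\ge\max\{\alpha,1-\alpha\}$. We call such parameters *admissible*. On $\mathcal F$ the two parameters have separate roles: $\alpha$ weighs the classical probabilities, while $z$ weighs the overlaps of the pure components.

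A classical message carries probabilities but no overlap between pure states. This suggests a question. *If a pair of states is spread over several laboratories, which of the two parameters does classical communication force them to share?*

Consider parties $j\in[k]=\{1,\dots,k\}$ with input pairs $x_j=(\rho_j,\sigma_j)$ and output pairs $y_j=(\rho'_j,\sigma'_j)$. Put $x=(\bigotimes_j\rho_j,\bigotimes_j\sigma_j)$ and define $y$ likewise. For a class $\mathcal O$ of channels, let $r_{\mathcal O}(x\to y)$ be the supremum of all $r\ge0$ such that, for every large $n$, a channel in $\mathcal O$ maps $x^{\otimes n}$ exactly to $y^{\otimes\lfloor rn\rfloor}$. The main classes are local operations with classical communication (LOCC), channels with product Kraus operators (SEP), and all channels (ALL).

Throughout, Hilbert spaces are finite dimensional and **no pair $x_j$ or $y_j$ consists of orthogonal states**. Extending the terminology of [17], we call $(\rho,\sigma)$ *non-parallel* if $\operatorname{supp}\rho\cap\operatorname{supp}\sigma=\{0\}$. Logarithms are natural, and a ratio with denominator zero is $+\infty$.

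**Theorem 1.** *Suppose that every $x_j$ is non-parallel. Then*

$$r_{\rm LOCC}(x\to y)=\inf_{\alpha,\,z_1,\dots,z_k}\frac{\sum_jD_{\alpha,z_j}(x_j)}{\sum_jD_{\alpha,z_j}(y_j)},\tag{1}$$

$$r_{\rm SEP}(x\to y)=r_{\rm ALL}(x\to y)=\inf_{\alpha,\,z}\frac{\sum_jD_{\alpha,z}(x_j)}{\sum_jD_{\alpha,z}(y_j)},\tag{2}$$

*where the infima run over admissible parameters.*

Thus classical communication makes $\alpha$ common and leaves $z$ local. For example, for $\alpha\in[1/2,1)$, the Petz divergence of one party plus the sandwiched divergence of another cannot increase in an LOCC conversion between product pairs. Theorem 2 extends (1) to every communication network. Theorem 3 shows how little entanglement is needed to make $z$ common, and Theorem 4 shows that no open set of parameters in (1) is redundant.

Large-sample majorization was previously studied for a single party. Classical pairs are treated in [6, 12], classical inputs with quantum outputs in [14], and Roy [13] has characterized the additive Rényi divergences of faithful pairs. For $k=1$ and pairs in $\mathcal F$, (1) is the rate formula of [17], which is proved there under the further assumption that the input has an orthogonal component. Our concern is $k\ge2$.

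Local transformations of sets of pure states have been studied at a fixed number of copies [2, 10]. In particular, Ji, Feng and Ying [10] found that LOCC is suboptimal for conclusive cloning of two product states. Local overlaps also constrain LOCC transformations of entangled states of tensor rank two [15]. Gaps between LOCC and SEP are known for state discrimination [3, 11] and for entanglement transformations [5]. We know of no earlier formula for the exact conversion rate of distributed pairs.

From [17] we take the idea of reducing to pure components through Jordan's lemma. We combine it with the spectral counting used in pinching arguments [7] and with linear programming duality. Our converse runs several copies of each party side by side, as in the inflation technique of causal inference [18].

Section 2 states the remaining results and Section 3 collects background. Section 4 constructs the elementary operations, and Section 5 contains the proofs of the theorems.

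## 2. The Main Results

A *network* is a preorder $\preceq$ on $[k]$, where $i\preceq j$ means that messages from $i$ reach $j$. Every directed graph gives a network, since messages can be forwarded.

A *protocol* on the network uses a shared random variable and finitely many steps in a prescribed order. At each step, one party $j$ applies an instrument with finitely many outcomes to its own system. The instrument may depend on the shared variable and on earlier outcomes of the parties $i\preceq j$. The shared variable and the outcomes are discarded at the end. We write $r_\preceq$ for the resulting rate. The complete network gives LOCC.

A *belief system* for $\preceq$ consists of the following data:

- a finite set $\Omega$ with two strictly positive measures $\mu,\nu$;
- for each party $j$, a possibly empty family $\mathcal P_j$ of disjoint non-empty subsets of $\Omega$, called *cells*, such that for $i\preceq j$ every cell of $\mathcal P_j$ lies in a cell of $\mathcal P_i$;
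- for each $C\in\mathcal P_j$, a number $z_{j,C}\ge\max\{\alpha_C,1-\alpha_C\}$, where $\alpha_C=\mu(C)/(\mu+\nu)(C)$.

To these data we associate

$$M(x)=\sum_{j=1}^k\sum_{C\in\mathcal P_j}\nu(C)\,D_{\alpha_C,\,z_{j,C}}(x_j).$$

If $\mu$ and $\nu$ are read as the weights of two hypotheses, then $\alpha_C$ is the posterior probability of the first given $C$. Parties further downstream have finer cells.

**Theorem 2.** *Suppose that every $x_j$ is non-parallel. For every network,*

$$r_\preceq(x\to y)=\inf_M\frac{M(x)}{M(y)},$$

*where the infimum runs over belief systems for $\preceq$. Every smaller rate is attained with shared randomness and two rounds of messages of $O(\log n)$ bits.*

Next we give the parties an entangled resource that does not depend on the hypothesis.

**Theorem 3.** *Suppose that every $x_j$ is non-parallel.*

*(a) Let $\Gamma$ be a graph on $[k]$. Let the endpoints of each edge share one copy of a fixed entangled pure state, regardless of $n$. The LOCC rate with this assistance is the infimum in (1) restricted to $z_i=z_j$ for all edges $ij$. For connected $\Gamma$ it equals $r_{\rm ALL}$.*

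*(b) Let $\chi$ be a $k$-partite state whose support contains a fully product vector, for example any state of full rank. Then assistance by $o(n)$ copies of $\chi$ leaves the LOCC rate unchanged.*

The last result is the distributed counterpart of the minimality theorem in [17].

**Theorem 4.** *Let $O\subset\mathbb R^{k+1}$ be a non-empty open set of admissible tuples $(\alpha,z_1,\dots,z_k)$. There are non-parallel $x_j,y_j\in\mathcal F$ such that $\sum_jD_{\alpha,z_j}(x_j)\ge\sum_jD_{\alpha,z_j}(y_j)$ for all admissible tuples outside $O$, but $r_{\rm LOCC}(x\to y)<1$.*

For $g\ge0$, write $\psi(g)$ for a pair of pure states with $|\langle\xi|\zeta\rangle|^2=e^{-g}$. It satisfies $(1-\alpha)D_{\alpha,z}(\psi(g))=zg$.

**Example A.** Let $x_j=\psi(g_j)$ with $g_j>0$, and $y_j=\psi(g'_j)$. Theorem 1 gives

$$r_{\rm LOCC}=\min_j\frac{g_j}{g'_j},\qquad r_{\rm SEP}=\frac{\sum_jg_j}{\sum_jg'_j}.$$

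For $K\ge1$, two parties can therefore swap $\psi(g)$ and $\psi(Kg)$ at rate $1$ by separable operations, but only at rate $1/K$ by LOCC. One weakly entangled pure state of two qubits restores the rate to $1$, whereas $o(n)$ Bell pairs with any amount of white noise have no effect.

**Example B.** Let $x_1=\psi(g_1)$ and let $y_1$ be trivial. Let $x_2$ be the tensor product of $\psi(g_2)$ with the classical pair $((p,1-p),(1-p,p))$, where $g_1,g_2>0$. Let $y_2$ be the classical pair that is erased with probability $e^{-1}$ and otherwise reveals the hypothesis, so that $(1-\alpha)D_{\alpha,z}(y_2)=1$. For small $p>0$ the rates are:

| Communication | Rate |
|---|---|
| none | $g_2$ |
| from party 1 to party 2 | $g_1/2+g_2$ |
| both ways | $g_1+g_2$ |

To see this, write $(1-\alpha)D_{\alpha,z}(x_2)=f(\alpha)+zg_2$. The function $f$ is concave and non-negative, and $f(1/2)\to\infty$ as $p\to0$. Hence $f(\alpha)\ge(g_1+g_2)\min\{\alpha,1-\alpha\}$ for small $p$. Together with $z\ge\max\{\alpha,1-\alpha\}\ge1/2$, this gives the three lower bounds.

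For the upper bounds take $\Omega=\{0,1\}$, $\mu=(1,\varepsilon)$, $\nu=(\varepsilon,1)$, and the smallest admissible values of $z$. Let $\mathcal P_2$ consist of the singletons, and let $\mathcal P_1$ be $\emptyset$, $\{\Omega\}$ or $\mathcal P_2$, respectively. Then let $\varepsilon\to0$.

## 3. Mathematical Background

### 3.1. The $\alpha$-$z$ Trace Functions

Fix admissible parameters. On pairs of positive semidefinite operators, $\Phi=\Phi_{\alpha,z}$ is continuous, additive under direct sums and multiplicative under tensor products. It vanishes only on orthogonal pairs, and $\Phi(aA,bB)=a^\alpha b^{1-\alpha}\Phi(A,B)$.

The data-processing inequality [1, 8, 19] states that $\Phi$ does not decrease when a channel is applied to both arguments. Consequently $\Phi$ is jointly concave, and every instrument $(\mathcal E_o)_o$ satisfies

$$\Phi(A,B)\le\sum_o\Phi\big(\mathcal E_o(A),\mathcal E_o(B)\big).\tag{3}$$

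**Lemma 5.** *For every pair $(\rho',\sigma')$ and $\eta>0$, there are $X,Y\ge0$ such that*

$$\Phi(A,B)\le(\operatorname{tr}AX)^\alpha(\operatorname{tr}BY)^{1-\alpha}\quad\text{for all }A,B\ge0,$$

*and the right-hand side is at most $\Phi(\rho',\sigma')+\eta$ at $(A,B)=(\rho',\sigma')$.*

*Proof.* By concavity and homogeneity, $\Phi$ has a linear majorant $\alpha\operatorname{tr}AX+(1-\alpha)\operatorname{tr}BY$ that is exact at the interior point $(\rho'+\varepsilon\mathbb 1,\sigma'+\varepsilon\mathbb 1)$. Since $\Phi\ge0$, we have $X,Y\ge0$.

Replacing $(A,B)$ by $(\lambda^{1-\alpha}A,\lambda^{-\alpha}B)$ leaves $\Phi$ unchanged, and minimizing the majorant over $\lambda>0$ gives the first claim. At $(\rho',\sigma')$ the resulting bound is at most $\Phi(\rho'+\varepsilon\mathbb 1,\sigma'+\varepsilon\mathbb 1)$. Choose $\varepsilon$ small. ∎

We also need homogeneous coordinates. Let $\Theta=\{(s,t,w):0\le s,t\le w\}$. For a pair of states with support projections $P,Q$ and for $\theta=(s,t,w)\in\Theta$, put

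$$G_\theta(\rho,\sigma)=-2w\log\big\|\rho^{s/2w}\sigma^{t/2w}\big\|_{2w/(s+t)},\qquad G_0=0.$$

Here $\rho^0=P$, $\sigma^0=Q$, and the Schatten exponent lies in $[1,\infty]$. On non-orthogonal pairs, $G_\theta$ is continuous in $\theta$ and additive under tensor products. Moreover,

$$G_\theta=t\,D_{\frac s{s+t},\frac w{s+t}}\quad(s,t>0),\qquad\qquad G_\theta(\rho,\sigma)\ge-2w\log\|PQ\|_\infty\ge0.\tag{4}$$

The inequality is Hölder's inequality applied to $\rho^{s/2w}\,PQ\,\sigma^{t/2w}$. A pair is non-parallel exactly when $\|PQ\|_\infty<1$.

### 3.2. Transformations of Pure Pairs

Suppose that operators $V,W$ satisfy

$$V^*V=P,\qquad W^*W=Q,\qquad V^*W=PQ.\tag{5}$$

Then $\xi+\zeta\mapsto V\xi+W\zeta$, for $\xi\in\operatorname{ran}P$ and $\zeta\in\operatorname{ran}Q$, preserves norms and is a well-defined isometry. Hence a channel maps $(\rho,\sigma)$ to $(V\rho V^*,W\sigma W^*)$.

In particular, $\psi(g+g')$ and $\psi(g)\otimes\psi(g')$ are interconvertible, so $\psi(g)$ can be degraded to $\psi(g')$ when $g'\le g$ [16].

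An outcome of an instrument is *conclusive* if it has probability zero under one of the hypotheses. The next lemma is a form of quantum state separation [4].

**Lemma 6.** *Let $u,v,g'\ge0$ and $u+v+g'\le g$. There is an instrument on $\psi(g)$ with two conclusive outcomes and a third outcome that leaves $\psi(g')$. The third outcome has probabilities $e^{-u}$ and $e^{-v}$ under the two hypotheses.*

*Proof.* Degrade until $g=u+v+g'$. Map the two vectors isometrically to $e^{-u/2}\xi'\oplus\sqrt{1-e^{-u}}\oplus0$ and $e^{-v/2}\zeta'\oplus0\oplus\sqrt{1-e^{-v}}$, and measure the summand. ∎

## 4. Analyzing the Elementary Operations

### 4.1. Decomposing Inputs and Outputs

Let $P_p$ and $Q_q$ be the eigenprojections of $\rho$ and $\sigma$ for their non-zero eigenvalues $p$ and $q$. A *block* of $(\rho,\sigma)$ is a triple $\beta=(p,q,c)$, where $c$ is a non-zero singular value of $P_pQ_q$.

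Let $d$ be the multiplicity of $c$. The corresponding singular vectors $e_i\in\operatorname{ran}P_p$ and $f_i\in\operatorname{ran}Q_q$ satisfy $\langle e_i|f_l\rangle=c\,\delta_{il}$, as in Jordan's lemma. Define

$$U_\beta=\sum_{i=1}^d|e_i\rangle\langle f_i|,\qquad E_\beta=U_\beta U_\beta^*,\qquad F_\beta=U_\beta^*U_\beta,$$

$$h_\beta=(a,b,g)=\big(-\log(dp),\,-\log(dq),\,-\log c^2\big)\in\mathbb R_+^3.$$

Note that $PQ=\sum_\beta c\,U_\beta$ and $c\le\|PQ\|_\infty$.

**Lemma 7.** *If a non-orthogonal pair $(\rho,\sigma)$ has at most $N$ blocks, then for all $\theta\in\Theta$,*

$$\min_\beta\langle\theta,h_\beta\rangle-2w\log N\le G_\theta(\rho,\sigma)\le\min_\beta\langle\theta,h_\beta\rangle.$$

*The number of blocks of $(\rho^{\otimes n},\sigma^{\otimes n})$ is bounded by a polynomial in $n$.*

*Proof.* For $w>0$ we have

$$\rho^{s/2w}\sigma^{t/2w}=\sum_\beta p^{s/2w}q^{t/2w}c\,U_\beta.$$

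The term $\beta$ has Schatten norm $e^{-\langle\theta,h_\beta\rangle/2w}$ and equals $E_\beta\rho^{s/2w}\sigma^{t/2w}F_\beta$. The norm of the sum therefore lies between the largest of these norms and $N$ times that value.

Each of $\rho^{\otimes n},\sigma^{\otimes n}$ has at most $(n+1)^{\dim\mathcal H}$ distinct eigenvalues. Their eigenprojections lie in the algebra of permutation-invariant operators, whose dimension is at most $(n+1)^{(\dim\mathcal H)^2}$. This dimension bounds the number of distinct eigenvalues of each $P_pQ_qP_p$. ∎

The projections $E_\beta$ need not commute. Nevertheless, a small overlap between the supports allows an instrument to select one block.

**Lemma 8.** *Suppose that $(\rho,\sigma)$ has at most $N$ blocks and $N\|PQ\|_\infty\le1$. There is an instrument with two conclusive outcomes and one further outcome for each block $\beta$. If $h_\beta=(a,b,g)$, outcome $\beta$ has probabilities $e^{-a}/N$ and $e^{-b}/N$ and leaves $\psi(g-2\log N)$.*

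*Proof.* Choose unit vectors with $\langle\xi_\beta|\zeta_\beta\rangle=Nc$. The operators

$$V=\Big(\bigoplus_\beta N^{-1/2}|\xi_\beta\rangle\otimes E_\beta\Big)\oplus\Big(P-\tfrac1N\sum_\beta E_\beta\Big)^{1/2}\oplus0,$$

$$W=\Big(\bigoplus_\beta N^{-1/2}|\zeta_\beta\rangle\otimes U_\beta\Big)\oplus0\oplus\Big(Q-\tfrac1N\sum_\beta F_\beta\Big)^{1/2}$$

map $\mathcal H$ into a direct sum and satisfy (5). Measure the summand and, on outcome $\beta$, discard the second tensor factor. ∎

For outputs we need the opposite direction. Call $(a,b,g)\in\mathbb R_+^3$ a *piece* of $(\rho',\sigma')$ if some channel maps $\psi(g)$ to a pair of states $(\tau,\tilde\tau)$ with $e^{-a}\tau\le\rho'$ and $e^{-b}\tilde\tau\le\sigma'$.

**Lemma 9.** *For every non-orthogonal pair $(\rho',\sigma')$ and $\eta>0$, there are a polytope $K\subset\mathbb R_+^3$ and a constant $L$ such that:*

*(i) $\min_{h\in K}\langle\theta,h\rangle\le G_\theta(\rho',\sigma')+\eta w$ for all $\theta\in\Theta$;*

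*(ii) for every $h\in K$ and $m\in\mathbb N$, the $m$-th tensor power of the pair has a piece within $L$ of $mh$ in each coordinate.*

*Proof.* Every $h_\beta$ is a piece: choose $i$ uniformly and map the pure pair to $(e_i,f_i)$, which gives $(E_\beta/d,F_\beta/d)$. Also, pieces add under tensor products.

Choose $\ell$ so that the number $N_\ell$ of blocks of the $\ell$-th tensor power satisfies $2\log N_\ell\le\eta\ell$. Let $K$ be the convex hull of the corresponding vectors $h_\beta/\ell$. Lemma 7 gives (i).

For (ii), write $h=\sum_\beta\pi_\beta h_\beta/\ell$ as a convex combination. Use the piece $h_\beta$ on $\lfloor\pi_\beta m/\ell\rfloor$ batches of $\ell$ copies. At most $\ell N_\ell$ copies remain, and on each of them we use one fixed piece. The sum of all these pieces differs from $mh$ by a bounded amount. ∎

### 4.2. Moving Overlap between Parties

The next two lemmas explain why separable operations and entanglement make $z$ common.

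**Lemma 10.** *Let $c_j=e^{-g_j/2}<1$, $c'_j=e^{-g'_j/2}\le 1$, $c_S=\prod_{j\in S}c_j$ and $\varepsilon=\prod_j(c_j/c'_j)$. If*

$$\varepsilon+\sum_{\emptyset\ne S\subsetneq[k]}c_S\le1,$$

*then a separable channel maps $\bigotimes_j\psi(g_j)$ to $\bigotimes_j\psi(g'_j)$.*

*Proof.* Let $\mathsf X,\mathsf Z$ be the Pauli matrices, and let $\mathsf X_S,\mathsf Z_S$ be their tensor products over $S$. Let $V_j$ map $|0\rangle,|1\rangle$ to the two input vectors of party $j$, with phases chosen so that $V_j^*V_j=\mathbb 1+c_j\mathsf X$. We restrict each party to the span of its two vectors, so that $V=\bigotimes_jV_j$ is invertible. Define $V'$ from the output vectors in the same way.

Product operators $B_o$ give a separable instrument with Kraus operators $B_oV^{-1}$ provided that

$$\sum_oB_o^*B_o=V^*V=\sum_{S\subseteq[k]}c_S\mathsf X_S.\tag{6}$$

The two possible outputs are then $B_o|0\cdots0\rangle$ and $B_o|1\cdots1\rangle$.

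For each $T\subseteq[k]$ of even size, take $B_T=(2^{1-k}\varepsilon)^{1/2}V'\mathsf Z_T$. It produces the required state under both hypotheses. The average of $(-1)^{|S\cap T|}$ over these $T$ vanishes unless $S=\emptyset$ or $S=[k]$. Hence $\sum_TB_T^*B_T=\varepsilon\mathbb 1+c_{[k]}\mathsf X_{[k]}$, and the part of (6) still missing is

$$\sum_{\emptyset\ne S\subsetneq[k]}c_S(\mathbb 1+\mathsf X_S)+\Big(1-\varepsilon-\sum_{\emptyset\ne S\subsetneq[k]}c_S\Big)\mathbb 1.$$

Expand $\mathbb 1+\mathsf X_S$ in the eigenbasis of $\mathsf X$ on $S$ and the computational basis outside $S$. Expand $\mathbb 1$ in the computational basis. This gives a non-negative combination of product projections, each of which has a factor $|0\rangle\langle0|$ or $|1\rangle\langle1|$. Take the square roots of these terms as the remaining $B_o$. These outcomes are conclusive, so the correct product state can be prepared after them. ∎

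**Lemma 11.** *Let $J$ be the vertex set of a tree whose edges each carry one entangled pure state. There is $\kappa\ge0$, depending only on these states, such that LOCC with their assistance maps $\bigotimes_{j\in J}\psi(g_j)$ to $\bigotimes_{j\in J}\psi(g'_j)$ whenever*

$$\sum_{j\in J}(g_j-g'_j)\ge(|J|-1)\kappa.$$

*Proof.* Consider an edge with state $\sum_{i\in\mathbb Z_d}\sqrt{\lambda_i}\,|ii\rangle$, where $d\ge2$ and all $\lambda_i>0$. Choose $\kappa$ so that $e^\kappa\ge\lambda_{\max}/\lambda_{\min}$ on every edge. We first show that $\psi(g+\kappa)$ at either end can be turned into $\psi(g)$ at the other, by a variant of teleportation.

Let $\langle\xi|\zeta\rangle=c=e^{-(g+\kappa)/2}$. The sender applies the isometry

$$\xi\otimes|i\rangle\mapsto\frac1{\sqrt2}\sum_\pm|i,\pm\rangle,\qquad \zeta\otimes|i\rangle\mapsto\frac1{\sqrt2}\sum_\pm\Big(c\,|i,\pm\rangle\pm\sqrt{1-c^2}\,|i-1,\pm\rangle\Big),$$

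measures $(i,\pm)$ and announces the result. The receiver's two possible vectors are proportional to

$$|i\rangle\qquad\text{and}\qquad c\sqrt{\lambda_i}\,|i\rangle\pm\sqrt{(1-c^2)\lambda_{i+1}}\,|i+1\rangle.$$

After normalization, their squared overlap is at most $c^2e^\kappa=e^{-g}$, so they can be degraded to $\psi(g)$.

Now induct on $|J|$, the case of one vertex being degradation. Let $j$ be a leaf with neighbour $j'$. If $g_j\ge g'_j$, party $j$ sends its excess, or discards it if it is below $\kappa$. This increases $g_{j'}$ by at least $g_j-g'_j-\kappa$, and the induction hypothesis applies to $J\setminus\{j\}$. Otherwise, first apply the induction hypothesis with the target of $j'$ increased by $g'_j-g_j+\kappa$, and then send this amount to $j$. ∎

## 5. Deriving the Main Results

Call $I\subseteq[k]$ a *lower set* if $j\in I$ and $i\preceq j$ imply $i\in I$. The parties in a lower set receive no messages from outside it.

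### 5.1. Monotonicity

This part does not require non-parallel inputs.

**Proposition 12.** *Let $\Lambda$ be implemented by a protocol on $\preceq$. Suppose that, for some $\lambda\ge1$,*

$$\Lambda\Big(\bigotimes_j\rho_j\Big)\le\lambda\bigotimes_j\rho'_j,\qquad\Lambda\Big(\bigotimes_j\sigma_j\Big)\le\lambda\bigotimes_j\sigma'_j.$$

*Then $M(y)\le M(x)+(\mu+\nu)(\Omega)\log\lambda$ for every belief system.*

*Proof.* Introduce a *copy* $\gamma=(j,C)$ of party $j$ for each $C\in\mathcal P_j$, and put $\Phi_\gamma=\Phi_{\alpha_C,z_{j,C}}$. Fix $\eta>0$ and choose $X_\gamma,Y_\gamma$ by applying Lemma 5 to $\Phi_\gamma$ and $y_j$.

We define an auxiliary random process. Draw the shared variable once, give each copy $(j,C)$ the pair $x_j$, and go through the steps of the protocol. At a step of party $j$, the copy $\gamma=(j,C)$ does the following.

1. For each $i\preceq j$, it reads the earlier outcomes of the unique copy $(i,C')$ with $C\subseteq C'$. These and the shared variable determine an instrument $(\mathcal E_o)_o$.
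2. If its current unnormalized pair is $(A,B)$, it draws $o$ with probability proportional to $\Phi_\gamma(\mathcal E_o(A),\mathcal E_o(B))$, using fresh randomness.
3. It replaces its pair by $(\mathcal E_o(A),\mathcal E_o(B))$.

By (3), each draw is well defined and has probability at most $\Phi_\gamma(\mathcal E_o(A),\mathcal E_o(B))/\Phi_\gamma(A,B)$. Let $(A_\gamma,B_\gamma)$ be the final pair of $\gamma$, and let $\pi_\gamma$ be the product of the probabilities of its draws. Telescoping and Lemma 5 give

$$0<\Phi_\gamma(x_j)\le\frac{\Phi_\gamma(A_\gamma,B_\gamma)}{\pi_\gamma}\le\Big(\frac{\operatorname{tr}A_\gamma X_\gamma}{\pi_\gamma}\Big)^{\alpha_C}\Big(\frac{\operatorname{tr}B_\gamma Y_\gamma}{\pi_\gamma}\Big)^{1-\alpha_C}.$$

Take logarithms, multiply by $(\mu+\nu)(C)$ and sum over all copies. Writing $\gamma\ni\omega$ when $\omega$ lies in the cell of $\gamma$, we obtain

$$-M(x)\le\sum_{\omega\in\Omega}\Big[\mu(\omega)\log\prod_{\gamma\ni\omega}\frac{\operatorname{tr}A_\gamma X_\gamma}{\pi_\gamma}+\nu(\omega)\log\prod_{\gamma\ni\omega}\frac{\operatorname{tr}B_\gamma Y_\gamma}{\pi_\gamma}\Big].\tag{7}$$

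Fix $\omega$. The copies $\gamma\ni\omega$ comprise exactly one copy of each party in some lower set $I$, and they read only one another's outcomes. Given the shared variable, their joint transcript therefore has probability $\prod_{\gamma\ni\omega}\pi_\gamma$.

In the actual protocol, the same transcript leaves the parties in $I$ with the unnormalized state $\bigotimes_{\gamma\ni\omega}A_\gamma$ under the first hypothesis. Summing over transcripts and averaging over the shared variable yields

$$\mathbb E\prod_{\gamma\ni\omega}\frac{\operatorname{tr}A_\gamma X_\gamma}{\pi_\gamma}\le\operatorname{tr}\Big[\Lambda\Big(\bigotimes_j\rho_j\Big)\Big(\bigotimes_{\gamma\ni\omega}X_\gamma\otimes\mathbb 1_{I^c}\Big)\Big]\le\lambda\prod_{\gamma\ni\omega}\operatorname{tr}\rho'_jX_\gamma.$$

The analogous bound holds under the second hypothesis. Taking expectations in (7), and using Jensen's inequality and Lemma 5, we find

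$$-M(x)\le(\mu+\nu)(\Omega)\log\lambda+\sum_{\gamma=(j,C)}(\mu+\nu)(C)\log\big(\Phi_\gamma(y_j)+\eta\big).$$

The last sum tends to $-M(y)$ as $\eta\to0$. ∎

### 5.2. Planning the Conversion

From now on every $x_j$ is non-parallel. To treat Theorems 1–3 together, partition $[k]$ into *groups*, with $i\preceq j\preceq i$ whenever $i$ and $j$ are in the same group. In a belief system, members of a group necessarily have the same cells.

Let $r_*$ be the infimum of $M(x)/M(y)$ over belief systems with $z_{i,C}=z_{j,C}$ within each group. For Theorem 2 the groups are singletons.

**Proposition 13.** *Let $0<r<r_*$. There are $\delta>0$ and polytopes $K_j$, supplied by Lemma 9 for the pairs $y_j$, such that the following holds for every $n$, with $m=\lfloor rn\rfloor$.*

*For each tuple $\beta=(\beta_1,\dots,\beta_k)$ of blocks of $x_1^{\otimes n},\dots,x_k^{\otimes n}$, write $h_{\beta_j}=(a_j,b_j,g_j)$. One can choose $u_j,v_j\ge0$ and $h'_j=(a'_j,b'_j,g'_j)\in mK_j$, depending only on $(\beta_i)_{i\preceq j}$, so that*

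$$\sum_{j\in J}(g_j-u_j-v_j-g'_j)\ge\delta n\tag{8}$$

*for every $\beta$ and every group $J$, and*

$$\sum_{j\in I}(a_j+u_j-a'_j)\ge\delta n,\qquad\sum_{j\in I}(b_j+v_j-b'_j)\ge\delta n\tag{9}$$

*for every $\beta$ and every non-empty lower set $I$.*

*Proof.* Fix $r'\in(r,r_*)$. By (4) and non-parallelism, there is $g_*>0$ with $G_\theta(x_j)\ge g_*w$ for all $j$ and $\theta$. Put $4\delta=(1-r/r')g_*$ and apply Lemma 9 with $\eta=\delta/r$.

Consider cells as in a belief system, non-negative measures $\mu,\nu$, and numbers $w_{j,C}\ge\max\{\mu(C),\nu(C)\}$ that agree within groups. Put $\theta_{j,C}=(\mu(C),\nu(C),w_{j,C})$ and $\bar w=\sum_{j,C}w_{j,C}$. Then

$$\sum_{j,C}G_{\theta_{j,C}}(x_j)\ge r'\sum_{j,C}G_{\theta_{j,C}}(y_j).$$

For strictly positive measures this follows from (4) and the definition of $r_*$. In general it follows by continuity, after adding $\varepsilon$ to every point mass and $\varepsilon|\Omega|$ to every $w_{j,C}$. Therefore

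$$\sum_{j,C}\big[G_{\theta_{j,C}}(x_j)-rG_{\theta_{j,C}}(y_j)\big]\ge4\delta\bar w.\tag{10}$$

Conditions (8) and (9) are finitely many linear inequalities, and their unknowns range over a non-empty polyhedron. Suppose they have no solution. By Farkas' lemma, there are non-negative multipliers for which the weighted sum of the quantities "left-hand side minus $\delta n$" is negative on the whole polyhedron.

These multipliers give data of the kind just considered. Let $\Omega$ be the set of pairs $(I,\beta)$ with $I$ a non-empty lower set. Let $\mu,\nu$ be the multipliers of the two inequalities in (9). Let $\mathcal P_j$ consist of the sets

$$\{(I,\beta)\in\Omega:\ j\in I,\ (\beta_i)_{i\preceq j}\text{ has a prescribed value}\}.$$

If $i\preceq j$, each such set lies in a cell of $\mathcal P_i$. The unknowns of party $j$ are indexed by its cells, and so are the distinct inequalities (8) for its group. Let $w_{j,C}$ be the multiplier of the inequality indexed by $C$.

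With $\Sigma$ denoting the sum of all multipliers, the weighted sum equals

$$\sum_{j,C}\Big[\langle\theta_{j,C},\,h_{\beta_j}-h'_{j,C}\rangle+(\mu(C)-w_{j,C})\,u_{j,C}+(\nu(C)-w_{j,C})\,v_{j,C}\Big]-\delta n\Sigma.$$

This is bounded above as the $u_{j,C}$ and $v_{j,C}$ grow, so $\theta_{j,C}\in\Theta$. Every point of $\Omega$ lies in some cell, and hence $\Sigma\le3\bar w$.

Now set all $u_{j,C}=v_{j,C}=0$, and let $h'_{j,C}$ minimize $\langle\theta_{j,C},\cdot\rangle$ on $mK_j$. By Lemmas 7 and 9, the weighted sum is at least

$$n\sum_{j,C}\big[G_{\theta_{j,C}}(x_j)-rG_{\theta_{j,C}}(y_j)\big]-n(r\eta+3\delta)\bar w.$$

This is non-negative by (10), a contradiction. ∎

### 5.3. The Rate on a Network

*Proof of Theorem 2.* By Proposition 12 and additivity, a conversion implies $\lfloor rn\rfloor M(y)\le nM(x)$. This proves the upper bound.

For the lower bound, take singleton groups and $0<r<r_*$. Let $N$ be a polynomial in $n$ that bounds the number of blocks of every $x_j^{\otimes n}$. The overlap $\|PQ\|_\infty$ of these pairs decays exponentially, so Lemma 8 applies for large $n$.

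Take the choices from Proposition 13. Replace each $h'_j$ by a nearby piece of $y_j^{\otimes m}$, using Lemma 9(ii), and replace $g_j$ by $g_j-2\log N$. For large $n$, (8) and (9) still hold with $\delta/2$ in place of $\delta$.

*Round 1.* Every party applies the instrument of Lemma 8 and sends out the result.

*Round 2.* A party $j$ that has seen no conclusive outcome knows $(\beta_i)_{i\preceq j}$. It applies Lemma 6 with parameters $u_j,v_j,g'_j$, as (8) permits, and sends out the result.

Call a party *informed* if it has now seen a conclusive outcome, so that it knows the hypothesis. The uninformed parties form a lower set. Each of them holds $\psi(g'_j)$ and applies the channel belonging to its piece.

It remains to choose the outputs of the informed parties so that the total output is exact. These parties need not know who else is informed, so they will coordinate through shared randomness. We treat the first hypothesis. The second is handled identically, with an independent shared variable.

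Give party $j$ a set of *labels*, consisting of the tuples $l=(\beta_i)_{i\preceq j}$ and an extra symbol $*$. Let $\tau_{j,l}$ be the state it outputs under the first hypothesis when it is uninformed with label $l$. Put

$$p_j(l)=\frac{e^{-a'_j}}{2N^k}\quad(l\ne*),\qquad p_j(*)=1-\sum_{l\ne*}p_j(l).$$

By the definition of a piece, $\sum_{l\ne*}p_j(l)\tau_{j,l}\le\rho'_j/2$. Hence there is a state $\tau_{j,*}$ with

$$\sum_lp_j(l)\,\tau_{j,l}=\rho'_j,\tag{11}$$

where, in this paragraph and in (11), $\rho'_j$ stands for its $m$-th tensor power.

The shared variable will be a tuple of labels $(l_1,\dots,l_k)$ with a distribution $R$ still to be chosen. An informed party $j$ outputs $\tau_{j,l_j}$.

Let $f_I(l_I)$ be the probability, under the first hypothesis, that the uninformed parties are exactly $I$ and have labels $l_I$. It does not depend on $R$. For $I\ne\emptyset$ and labels that can occur, (9) gives

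$$f_I(l_I)\le\prod_{j\in I}e^{-a_j-u_j}\le\varepsilon_n\prod_{j\in I}p_j(l_j),\qquad\varepsilon_n=(2N^k)^ke^{-\delta n/2}\to0.\tag{12}$$

The total output is the mixture of the states $\bigotimes_j\tau_{j,l_j}$ with distribution

$$\mathcal LR=\sum_If_I\otimes R_{I^c},$$

where $R_{I^c}$ is the marginal of $R$ outside $I$. By (11), it suffices to solve $\mathcal LR=p$, where $p=\bigotimes_jp_j$.

Extend $\mathcal L$ linearly to signed measures, with the norm $\|R\|=\max_l|R(l)|/p(l)$. Then $|R_{I^c}|\le\|R\|\,p_{I^c}$. From (12) we get $1-f_\emptyset\le2^k\varepsilon_n$, and hence

$$\|\mathcal L-\mathrm{id}\|\le2^{k+1}\varepsilon_n.$$

For large $n$ this is below $1/2$. The Neumann series then gives a solution $R=\mathcal L^{-1}p$ with $\|R-p\|<1$, so $R$ is positive. Since $\mathcal L$ preserves total mass, $R$ is a probability distribution. The output is therefore exact. The messages take at most $N+2$ values each, which proves the bound on their length. ∎

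### 5.4. LOCC, Separable Operations and Entanglement

*Proof of Theorems 1 and 3.* On the complete network all parties have the same cells. Every $M$ is then a non-negative combination of sums $\sum_jD_{\alpha,z_j}$, and a ratio of such combinations is at least the smallest ratio of their terms. Hence $r_*$ is the infimum in (1), restricted to tuples whose $z_j$ agree within groups. For singleton groups, Theorem 2 gives (1).

For (2), take a single group. For Theorem 3(a), take the connected components of $\Gamma$ as groups. Use the protocol of Section 5.3 with one additional operation between the two rounds. If Round 1 gave no conclusive outcome, the parties convert their pure pairs into

$$\bigotimes_j\psi(u_j+v_j+g'_j).$$

For SEP, Lemma 10 allows this when $n$ is large, because $\varepsilon\le e^{-\delta n/4}$ by (8) and all $c_j$ tend to zero uniformly. With entanglement, apply Lemma 11 to a spanning tree of each component. This is allowed by (8) once $\delta n/2\ge k\kappa$. The rest of the proof is unchanged, so every rate below $r_*$ is attained.

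The upper bound in (2) is data processing. For the upper bound in Theorem 3(a), regard each component as one party, which can prepare its own entangled states. The protocol is then LOCC between components, and Proposition 12 and additivity give the bound.

For Theorem 3(b), choose a product unit vector $\phi$ and $\lambda\ge1$ with $|\phi\rangle\langle\phi|\le\lambda\chi$. Suppose a protocol uses $\ell_n=o(n)$ copies of $\chi$. Running it on $\phi^{\otimes\ell_n}$ instead gives an unassisted protocol whose outputs are at most $\lambda^{\ell_n}$ times the targets. Proposition 12 yields $\lfloor rn\rfloor M(y)\le nM(x)+o(n)$, so $r\le r_{\rm LOCC}$. ∎

### 5.5. Minimality of the Family of Monotones

*Proof of Theorem 4.* Choose $(\alpha^0,z_1^0,\dots,z_k^0)\in O$ and put

$$d_j(\alpha,z)=|\alpha-\alpha^0|+|z-z_j^0|-\varepsilon.$$

For small $\varepsilon>0$, we have $\sum_jd_j(\alpha,z_j)\ge0$ outside $O$. With $\theta=(\alpha,1-\alpha,z)$, we can write $d_j=\max_{1\le i\le4}\langle\theta,l_{j,i}\rangle$ for suitable $l_{j,i}\in\mathbb R^3$. Choose $h$ so that $h$ and all $h-l_{j,i}$ have positive coordinates.

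Given finitely many vectors $h_i=(a_i,b_i,g_i)$ with positive coordinates and a large $L$, form the direct sum of the pairs $\psi(Lg_i)$ with weights $(e^{-La_i},e^{-Lb_i})$. Put the remaining weight on an orthogonal pure pair. The result is a non-parallel pair in $\mathcal F$ with $\Phi_{\alpha,z}=\sum_ie^{-L\langle\theta,h_i\rangle}$.

Build $x_j$ from the single vector $h$, and $y_j$ from the four vectors $h-l_{j,i}$. Then

$$Ld_j(\alpha,z)\le(1-\alpha)\big[D_{\alpha,z}(x_j)-D_{\alpha,z}(y_j)\big]\le Ld_j(\alpha,z)+\log4.$$

The lower bound gives the required inequalities outside $O$. If $L\varepsilon>\log4$, the upper bound shows that the ratio in (1) is below one at the chosen point of $O$. ∎

## 6. Discussion

In [17], $\alpha$ and $z$ appear as independent parameters of one conversion problem. For product pairs with non-parallel local inputs, different resources make the parties share them. Without communication both are local. Two-way classical communication makes $\alpha$ common, and a fixed amount of pure entanglement then makes $z$ common as well.

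Non-parallelism is used only for achievability. It holds generically when the ranks of the two states add up to at most the dimension, but it excludes faithful inputs. For those, divergences of order $\alpha>1$ already matter for one classical party [12]. The proof of Proposition 12 uses only the properties of $\Phi$ listed in Section 3.1, so it applies to other trace functions of order below one that share them. We do not know which combinations of the divergences of order above one described in [13] are monotone under LOCC.

We have also not determined the rates for inputs that are correlated across the parties, or on incomplete networks without shared randomness. Finally, Theorem 3 leaves open which mixed resource states make $z$ common. By part (b), their supports must contain no product vector.

## References

[1] K. M. R. Audenaert and N. Datta, *α-z-Rényi relative entropies*, J. Math. Phys. 56, 022202 (2015).

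[2] S. Bandyopadhyay, S. Halder and R. Sengupta, *Conditions for local transformations between sets of quantum states*, arXiv:2204.08821.

[3] C. H. Bennett et al., *Quantum nonlocality without entanglement*, Phys. Rev. A 59, 1070 (1999).

[4] A. Chefles and S. M. Barnett, *Quantum state separation, unambiguous discrimination and exact cloning*, J. Phys. A 31, 10097 (1998).

[5] E. Chitambar and R. Duan, *Nonlocal entanglement transformations achievable by separable operations*, arXiv:0811.3739.

[6] M. U. Farooq, T. Fritz, E. Haapasalo and M. Tomamichel, *Matrix majorization in large samples*, IEEE Trans. Inf. Theory 70, 3118 (2024).

[7] M. Hayashi, *Optimal sequence of quantum measurements in the sense of Stein's lemma in quantum hypothesis testing*, J. Phys. A 35, 10759 (2002).

[8] F. Hiai, *Concavity of certain matrix trace and norm functions*, arXiv:1210.7524.

[9] V. Jakšić, Y. Ogata, Y. Pautrat and C.-A. Pillet, *Entropic fluctuations in quantum statistical mechanics: an introduction*, in Quantum Theory from Small to Large Scales, Oxford University Press (2012).

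[10] Z. Ji, Y. Feng and M. Ying, *Local cloning of two product states*, arXiv:quant-ph/0501089.

[11] M. Koashi, F. Takenaga, T. Yamamoto and N. Imoto, *Quantum nonlocality without entanglement in a pair of qubits*, arXiv:0709.3196.

[12] X. Mu, L. Pomatto, P. Strack and O. Tamuz, *From Blackwell dominance in large samples to Rényi divergences and back again*, Econometrica 89, 475 (2021).

[13] P. Roy, *Characterization of additive quantum Rényi divergences*, arXiv:2612.50025.

[14] R. Rubboli, *Maximal Rényi relative entropy for α > 2*, arXiv:2608.01124.

[15] S. Turgut, Y. Gül and N. K. Pak, *Deterministic transformations of multipartite entangled states with tensor rank 2*, arXiv:0907.3960.

[16] A. Uhlmann, *Eine Bemerkung über vollständig positive Abbildungen von Dichteoperatoren*, Wiss. Z. Karl-Marx-Univ. Leipzig 34, 580 (1985).

[17] F. Verhagen, M. Tomamichel and E. Haapasalo, *Conditions for large-sample majorization of pairs of flat states in terms of α-z relative entropies*, arXiv:2507.07520.

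[18] E. Wolfe, R. W. Spekkens and T. Fritz, *The inflation technique for causal inference with latent variables*, J. Causal Inference 7(2) (2019).

[19] H. Zhang, *From Wigner–Yanase–Dyson conjecture to Carlen–Frank–Lieb conjecture*, Adv. Math. 365, 107053 (2020).
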